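\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[titletoc,page]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\qed}{\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof}\hspace*{1em}}{\qed\bigskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1}\hspace*{1em}}{\qed\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}

\title{One-sided, rejection-free Markov chain Monte Carlo via hereditary
stopping rules, and the limits of the half step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
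The sampler of \cite{ms} looks along a random ray for the first event of a
Poisson process and moves half way to it. We determine how far this
construction extends. Consider any step whose law depends only, and
continuously, on the length of the explored path. We prove that if it
preserves the uniform distribution on every interval, then it is exact along
every stationary, time-symmetric trajectory and for every finite hereditary
stopping rule. In particular, one may run Hamiltonian dynamics forward until
some part of the path makes a U-turn and return the midpoint. No doubling,
backward integration or Metropolis correction is needed, and a weighted
version is exact for the leapfrog integrator.

We then prove matching limits. We find all exact steps that have no length
scale, and show that they keep on average at most half of the path, with
equality only for the half step. A step that is reversible on every interval
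must be random walk Metropolis. On an interval, the hereditary stopping rules
are the only ones that work with all of the exact steps. As an application, a
randomized member of the family, which has no parameter to tune, lowers the
relaxation time on the cube from order at least $d^2$ to $O(d\log^2 d)$, with
at most two line searches per step on average.
\end{abstract}

\section{Introduction}

Many Markov chain Monte Carlo (MCMC) methods follow a trajectory through the
current state and pick the next state on it. It is attractive to let the
trajectory decide when to stop, since the right length is unknown and varies
over the state space. Doing so naively biases the samples. The usual remedies
are to explore on both sides of the current state or to add an accept--reject
step.

The sampler of \cite{ms} uses neither. From $x$ it draws a direction $v$,
finds the first arrival time $\tau$ of a Poisson process with rate
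$(\nabla U(x+tv)^Tv)_+$, and moves to $x+\tau v/2$. Those authors verify by
direct computation that $\pi\propto e^{-U}$ is invariant, and do the same for
a second choice of rate. The present paper asks which parts of this recipe are
needed: the straight line, the Poisson process, the factor $1/2$, and the lack
of reversibility.

The first two are not needed. The line can be replaced by any stationary
trajectory whose law is unchanged by reversing time. The Poisson event can be
replaced by any finite stopping rule that treats both directions of time alike
and is \emph{hereditary}, meaning that every piece of an acceptable path is
acceptable. More generally, a step that depends continuously on the path
length is exact in all of these situations if and only if it is exact for
uniform distributions on intervals (Theorem~\ref{thm:main}).

The last two cannot be improved upon. An exact step with no length scale moves
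a random fraction $\theta$ of the way, and the possible laws of $\theta$ are
precisely
\begin{equation}\label{eq:nu}
 \nu(d\theta)=2(1-\theta)\,m(d\theta),\qquad
 m \text{ a probability measure on $[0,1]$, symmetric about $1/2$}.
\end{equation}
Hence $\E\theta\le 1/2$, with equality only for the half step. A one-sided
step that is reversible on all intervals is a Metropolis step, so it must
reject, and it cannot move at all without a length scale
(Theorem~\ref{thm:limits}). Heredity is also necessary, in the sense of
Theorem~\ref{thm:converse}.

There is a large literature on adaptive path lengths. Slice sampling
\citep{neal}, the No-U-Turn sampler \citep{hg} and the apogee to apogee path
sampler \citep{sul} grow a path in both directions. \cite{gist} draw a
proposal from a forward path stopped at a U-turn, and correct it by a
Metropolis step; their rejection-free variants use both ends of the path. The
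closest construction is that of \cite{cps}. They impose a hereditary no-U-turn
condition on a piecewise deterministic process, grow the path forward and
backward, and select a point with a linear density. That density also appears
here, as the case of uniform $m$ in \eqref{eq:nu}. To our knowledge, a
one-sided, rejection-free construction for general hereditary rules and the
classification of its steps are new.

We also compare the chain with uniform $m$ to chains with a fixed path length,
and deduce spectral gaps for exact dynamics on the cube and on smooth
log-concave targets. The square-root speed-up behind these bounds is known for
processes with a tuned refreshment rate; see \cite{lw,el} and, for billiards,
\cite{lpst}. Our application shows that the one-sided construction retains
it, up to logarithms, when cost is counted in reflections or U-turns and no
time scale is supplied. For the No-U-Turn sampler itself, \cite{bala} gives
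convergence bounds under a separation condition on the U-turn profile.

\subsection{Outline of the paper}

Section~\ref{sec:sampler} defines the samplers, and
Section~\ref{sec:invariance} proves the invariance theorem.
Section~\ref{sec:limits} contains the converse results.
Section~\ref{sec:leapfrog} treats the leapfrog integrator. The mixing bounds
are in Section~\ref{sec:mixing}, with two of the proofs in the appendix.

\section{Sampler}\label{sec:sampler}

The sampler has three ingredients.

A \emph{trajectory} for $\pi$ is a random continuous path $(X_t)_{t\in\R}$ in
$\R^d$ that is stationary, has $X_0\sim\pi$, and has the same law as
$(X_{-t})_{t\in\R}$. It need not be Markov.

A \emph{stopping rule} declares each bounded open time interval admissible or
not, by looking at the path on that interval. The verdict must be unaffected
by shifting or reversing time. The rule is \emph{hereditary} if subintervals
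of admissible intervals are admissible. Put
\begin{equation}\label{eq:S}
\begin{aligned}
 S^+(t)&=\sup\big(\{t\}\cup\{b>t:(t,b)\text{ is admissible}\}\big),\\
 S^-(t)&=\inf\big(\{t\}\cup\{a<t:(a,t)\text{ is admissible}\}\big),
\end{aligned}
\end{equation}
and $\tau=S^+(0)$. We always assume that $\tau$ is measurable, and call the
rule \emph{finite} if $\tau<\infty$ almost surely. Any symmetric alarm gives a
hereditary rule: admit an interval if no part of it sets off the alarm. A rule
may also depend on an independent random variable, since we can condition on
it.

A \emph{step} is a Markov kernel that assigns to each $\tau\ge0$ a random
number $\delta(\tau)\in[0,\tau]$. It is \emph{continuous} if the law of
$\delta(\tau)$ is weakly continuous in $\tau$. It is \emph{scale-free} if
$\delta(\tau)=\theta\tau$, where the law $\nu$ of $\theta$ does not depend on
$\tau$. Scale-free steps are continuous. The \emph{half step} is
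$\delta(\tau)=\tau/2$.

Given $x_n$, we simulate the trajectory forward, conditionally on $X_0=x_n$,
until $\tau$ is found, and set
\begin{equation}\label{eq:update}
 x_{n+1}=X_{\delta(\tau)}.
\end{equation}
Negative times are used only in the proofs.

\begin{example}[Uniform distribution]\label{ex:uniform}
Let $X$ bounce at unit speed between the ends of $(a,b)$, and admit the time
intervals with no reflection. Then \eqref{eq:update} moves from $x$ to
$x+\delta(b-x)$ or to $x-\delta(x-a)$, each with probability $1/2$. We call
this the \emph{interval chain}, and say that the step \emph{passes the
interval test} if $\mathrm{Unif}(a,b)$ is invariant for all $a<b$.

This example is more general than it looks. Take any algorithm that commutes
with translations and reflections, picks a direction by a fair coin, inspects
the target only in that direction, and then moves in that direction or stays.
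On $\mathrm{Unif}(a,b)$ it can learn only the distance to the end ahead, so it
is an interval chain.
\end{example}

\begin{example}[The $k$-th bounce]\label{ex:bounce}
Let $X$ be the position of a stationary, non-explosive bouncy particle sampler
without refreshment \citep{pdw,bvd}, or of a stationary billiard; see
\citet[Section 3.1]{cps} for the time reversal. Admit the intervals with fewer
than $k$ bounces. For $k=1$ the half step is the sampler of \cite{ms}. Their
second sampler, for $U=U_1+U_2$ on $\R$ with $U_1$ increasing and $U_2$
decreasing, is obtained from the process that turns left at rate $U_1'$ and
turns right at rate $-U_2'$.
\end{example}

\begin{example}[The $k$-th U-turn]\label{ex:uturn}
Let $\nabla U$ be Lipschitz, and let $\dot X=V$, $\dot V=-\nabla U(X)$, started
from $\pi\otimes\mathcal N(0,I_d)$. Call $[a,b]$ a U-turn if
\[
 (X_b-X_a)^T(V_a+V_b)<0.
\]
Admit the intervals that do not contain $k$ U-turns with disjoint interiors.
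This rule is hereditary, and it is finite by Lemma~\ref{lem:uturn}.

For $\pi=\mathcal N(\mu,\sigma^2I_d)$ and $[a,b]=[c-r,c+r]$, the left side
equals $2\sigma\sin(2r/\sigma)|V_c|^2$. So for $k=1$, $\tau$ is half a period,
and the half step returns $\mu+\sigma V_0$. The chain produces independent
samples in every dimension, although neither $\mu$ nor $\sigma$ enters the
stopping rule.
\end{example}

\section{The invariance of the target density}\label{sec:invariance}

For a step $\delta$, define
\[
 \Phi(u,w)=\int_0^u\Prob\{\delta(s+w)>s\}\,ds,\qquad u,w>0.
\]
For the half step, $\Phi(u,w)=\min(u,w)$.

\begin{theorem}\label{thm:main}
For a continuous step the following are equivalent.
\begin{enumerate}
\item[(i)] The step passes the interval test.
\item[(ii)] $\Phi(u,w)=\Phi(w,u)$ for all $u,w>0$.
\item[(iii)] For every $\pi$, every trajectory for $\pi$ and every finite
hereditary stopping rule, $\pi$ is invariant for \eqref{eq:update}.
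\end{enumerate}
The equivalence of (i) and (ii) holds without continuity.
\end{theorem}

The main point is a deterministic statement about the time axis of a single
path.

\begin{lemma}\label{lem:orbit}
Let $I\subset\R$ be an open interval with a hereditary family of admissible
open subintervals, and suppose that $S^\pm(t)\in I$ for all $t\in I$. Let
$\delta$ be a continuous step that passes the interval test. Let
$\Gamma(t,\cdot)$ be the kernel that moves to $t+\delta(S^+(t)-t)$ or to
$t-\delta(t-S^-(t))$, each with probability $1/2$. Then Lebesgue measure on
$I$ is invariant for $\Gamma$.
\end{lemma}

\begin{proof}
By heredity, $S^\pm$ are nondecreasing. Moreover, for $a<b$, the inequality
$b<S^+(a)$ implies $S^-(b)\le a$, and $S^-(b)<a$ implies $b\le S^+(a)$. Since
graphs are null sets,
\begin{equation}\label{eq:R}
 R:=\{(a,b):a<b<S^+(a)\}=\{(a,b):S^-(b)<a<b\}
 \quad\text{up to a null set.}
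\end{equation}
Fix $\phi\in C_c(I)$, extended by zero to $\R$. For $a\le b$ put
\[
 \alpha(a,b)=\E\phi\big(a+\delta(b-a)\big)-\phi(a),\qquad
 \beta(a,b)=\E\phi\big(b-\delta(b-a)\big)-\phi(b),
\]
and put $\alpha=\beta=0$ for $a>b$. Both functions are continuous on $\R^2$.
The interval test on $(a,b)$ says that the two expressions in
\[
 H(a,b):=\int_a^b\alpha(t,b)\,dt=-\int_a^b\beta(a,t)\,dt
\]
agree. The first gives $\partial_aH=-\alpha$ and the second gives
$\partial_bH=-\beta$. Thus $H$ is $C^1$ on $\R^2$.

Choose $c<c'$ in $I$ with $\operatorname{supp}\phi\subset(c,c')$, and let
$H^\epsilon$ be a mollification of $H$. For small $\epsilon$, the function
$H^\epsilon$ and its derivatives vanish when $b\le c$ or $a\ge c'$. If $a<c'$
and $S^+(a)>c$, then $S^-(c)\le a\le S^+(a)\le S^+(c')$, and the same holds
with the directions exchanged. So all the integrals below are over a fixed
bounded set. The two descriptions in \eqref{eq:R} give
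\begin{align*}
 \int_I\partial_aH^\epsilon(a,S^+(a))\,da
 &=\int_I\partial_aH^\epsilon(t,t)\,dt
   +\iint_R\partial_a\partial_bH^\epsilon,\\
 \int_I\partial_bH^\epsilon(S^-(b),b)\,db
 &=\int_I\partial_bH^\epsilon(t,t)\,dt
   -\iint_R\partial_a\partial_bH^\epsilon.
\end{align*}
The right sides add up to $\int_I\frac{d}{dt}H^\epsilon(t,t)\,dt=0$. Letting
$\epsilon\to0$ we get
\[
 0=\int_I\big[\alpha(t,S^+(t))+\beta(S^-(t),t)\big]dt
  =2\int_I(\Gamma\phi-\phi)\,dt,
\]
which is the claim.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:main}}
Start the interval chain from Lebesgue measure on $(a,b)$ and fix
$y\in(a,b)$. The mass that jumps over $y$ to the right is
$\Phi(y-a,b-y)/2$, and the mass that jumps over $y$ to the left is
$\Phi(b-y,y-a)/2$. If the measure is invariant, no mass lands on $y$, so these
are equal. Conversely, if they are equal for every $y$, the distribution
function is preserved outside a countable set, and hence everywhere. So (i)
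and (ii) are equivalent. Example~\ref{ex:uniform} shows that (iii) implies
(i).

Assume (i). By stationarity, time symmetry and monotonicity, almost surely
$S^\pm(t)$ is finite for all $t$. Lemma~\ref{lem:orbit} then applies with
$I=\R$ to the kernel $\Gamma$ built from the path. Let $x_n\sim\pi$ and
$f\ge0$. By time symmetry, the forward and backward halves of $\Gamma$ make
the same contribution in expectation, so
$\E f(x_{n+1})=\E\int\Gamma(0,du)f(X_u)$. For any probability density $\chi$
on $\R$,
\begin{align*}
 \E\int\Gamma(0,du)f(X_u)
 &=\int dt\;\E\int\Gamma(0,du)\,\chi(t+u)f(X_u)\\
 &=\int dt\;\E\int\Gamma(t,du)\,\chi(u)f(X_u)
  =\E\int\chi(u)f(X_u)\,du=\pi(f).
\end{align*}
The second equality shifts the path by $t$, and the third is the lemma.
\end{proofof}

\begin{remark}
The last display is the standard mass-transport argument that turns a
balancing rule into an unbiased shift; compare \cite{lmt}. For the half step,
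the lemma reflects the classical fact that $a+b$ parametrizes a maximal
monotone graph \citep{minty}. Along the graph of $S^+$, forward moves carry
the measure $da/2$ and backward moves carry $db/2$. Both land at $(a+b)/2$,
and together they give $d\big((a+b)/2\big)$.
\end{remark}

\section{Limits on the step and on the stopping rule}\label{sec:limits}

Every step that is exact in general must pass the interval test. The next
theorem therefore limits all such steps, and also all the one-sided algorithms
described in Example~\ref{ex:uniform}. It does not assume continuity.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(a)] If a step passes the interval test, the stationary mean jump
$\E|x_{n+1}-x_n|$ on an interval of length $\ell$ is at most $\ell/4$.
Equality holds for all $\ell$ if and only if $\delta(\tau)=\tau/2$ almost
surely for almost every $\tau$.
\item[(b)] A scale-free step passes the test if and only if $\nu$ has the form
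\eqref{eq:nu}. In that case $\E\theta\le1/2$ and $\E\theta^2\le1/4$, and
either equality forces the half step. The only deterministic choices are
$\theta=0$ and $\theta=1/2$.
\item[(c)] Suppose the interval chain is reversible for the uniform
distribution on every interval. Then there is a measure $\rho$ on $(0,\infty)$
of mass at most one such that, for almost every $\tau$, the law of
$\delta(\tau)$ is $\rho$ on $(0,\tau)$, with the remaining mass at $0$. In
particular, the probability of moving tends to zero as $\tau\to0$ along these
values, and if the step is scale-free the chain never moves.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Clearly $\Phi(u,w)\le u$, so by symmetry $\Phi(u,w)\le\min(u,w)$. The
length of a jump is the measure of the set of points it crosses. Hence the
mean jump is
\[
 \frac1\ell\int_0^\ell\Phi(u,\ell-u)\,du\le\frac\ell4 .
\]
Equality for all $\ell$ means that $\Phi(u,w)=\min(u,w)$ almost everywhere.
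Differentiating in $u$, this means
$\Prob\{\delta(\tau)>s\}=\mathbb I_{\{s<\tau/2\}}$ for almost all $(\tau,s)$.

(b) It is enough to consider $(0,1)$. We need $\nu(\{1\})=0$, as otherwise
atoms appear at the endpoints. Given $\theta<1$, the forward and backward
moves send $\mathrm{Unif}(0,1)$ to $\mathrm{Unif}(\theta,1)$ and
$\mathrm{Unif}(0,1-\theta)$. Put $m_0(d\theta)=\nu(d\theta)/(2(1-\theta))$ on
$[0,1)$. Invariance is equivalent to
\[
 m_0([0,y))+m_0([0,1-y))=1\quad\text{for almost every }y\in(0,1).
\]
If this holds, letting $y\to1$ gives $m_0([0,1))+m_0(\{0\})=1$. Adding an atom
of mass $m_0(\{0\})$ at $1$ then gives a probability measure $m$, and the
display says that $m$ is symmetric. Conversely, a symmetric $m$ satisfies the
display. By symmetry,
\[
 \E\theta=2\int\theta(1-\theta)\,dm,\qquad
 \E\theta^2=2\int\theta^2(1-\theta)\,dm=\int\theta(1-\theta)\,dm .
\]
The bounds and the equality case follow. Finally, $\nu$ is a point mass only
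if $m$ is concentrated on $\{1/2\}$ or on $\{0,1\}$.

(c) Reversibility implies invariance, so $\delta(\tau)<\tau$ almost surely for
almost every $\tau$. On the triangle $\{a<x<y<b\}$ consider the flow from $x$
to $y$,
\[
 \Lambda_{a,b}(dx,dy)=dx\;\Prob\{x+\delta(b-x)\in dy\}.
\]
By reversibility it also equals $dy\;\Prob\{y-\delta(y-a)\in dx\}$. The first
formula shows that decreasing $a$ does not change the measure on the original
triangle. The second shows the same for increasing $b$. Hence all the
$\Lambda_{a,b}$ are restrictions of one measure $\Lambda$ on $\{x<y\}$.

This measure is invariant under $(x,y)\mapsto(x+h,y+h)$ and gives mass at most
one to $\{0<x<1\}$. So in the coordinates $(x,y-x)$ it is $dx\otimes\rho$,
where $\rho$ has mass at most one. Comparing with the first formula identifies
the law of $\delta(\tau)$. The probability of moving is $\rho((0,\tau))$,
which tends to zero with $\tau$. For a scale-free step it does not depend on
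$\tau$, so it is zero.
\end{proof}

Part (c) describes random walk Metropolis: propose a jump from a fixed law and
reject it if it leaves the interval. Part (b) shows, for example, that a
uniformly chosen point of the forward path is biased in general. The minimum
of two independent uniform fractions, which has density $2(1-\theta)$, is
always exact.

We turn to the stopping rule, and now allow the forward and backward stopping
points to be arbitrary.

\begin{theorem}\label{thm:converse}
Let $S^\pm:(0,1)\to[0,1]$ be measurable, with $S^-(t)\le t\le S^+(t)$.
Consider the chain that moves from $t$ to $t+\theta(S^\pm(t)-t)$, with a fair
sign and $\theta\sim\nu$. It preserves $\mathrm{Unif}(0,1)$ for every $\nu$ of
the form \eqref{eq:nu} if and only if $S^\pm$ agree almost everywhere with the
functions \eqref{eq:S} of a hereditary family of subintervals of $(0,1)$.
\end{theorem}

\begin{proof}
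Sufficiency is Lemma~\ref{lem:orbit} with $I=\R$, since points outside $(0,1)$
do not move. For necessity, put
\[
 D(a,b)=\mathbb I_{\{b<S^+(a)\}}-\mathbb I_{\{a>S^-(b)\}},\qquad 0<a<b<1,
\]
and $p_\theta=(1-\theta)a+\theta b$. For a polynomial $\phi$,
\begin{align*}
 \phi\big(a+\theta(S^+(a)-a)\big)-\phi(a)
   &=\theta\int_a^{S^+(a)}\phi'(p_\theta)\,db,\\
 \phi\big(b-\theta(b-S^-(b))\big)-\phi(b)
   &=-\theta\int_{S^-(b)}^b\phi'(p_{1-\theta})\,da.
\end{align*}
Fix $\theta\in(0,1)$. The law that gives mass $1-\theta$ to $\theta$ and mass
$\theta$ to $1-\theta$ has the form \eqref{eq:nu}. Invariance for this law,
after division by $\theta(1-\theta)$, reads
\[
 \iint D(a,b)\,\big[\phi'(p_\theta)+\phi'(p_{1-\theta})\big]\,da\,db=0 .
\]
Write $c=(a+b)/2$, $\ell=b-a$ and $s=\theta-1/2$, so that
$p_\theta=c+s\ell$. Take $\phi'(y)=y^n$ and compare coefficients of $s$. This
gives $\iint D\,c^j\ell^{2k}=0$ for all $j,k\ge0$. The functions $c$ and
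$\ell^2$ separate the points of the closed triangle, so $D=0$ almost
everywhere by the Stone--Weierstrass theorem. Thus \eqref{eq:R} holds.

Admit $(a,b)$ if $R$ has full measure in $\{a<a'<b'<b\}$. This family is
hereditary. Let $\tilde S^\pm$ be its functions \eqref{eq:S}. If $(a,b)$ is
admissible, then $S^+\ge b$ almost everywhere on $(a,b)$. Using rational $b$,
we get $S^+\ge\tilde S^+$ almost everywhere. In the other direction, for
almost every $a$ we have $S^-(b')<a$ for almost every $b'\in(a,S^+(a))$. By
the second description of $R$, the interval $(a,S^+(a))$ is then admissible or
empty, so $\tilde S^+(a)\ge S^+(a)$. The argument for $S^-$ is symmetric.
\end{proof}

\begin{remark}
Exactness of the half step alone does not force heredity. Take $S^+(t)=t+0.2$
on $(0.4,0.5)$, $S^-(t)=t-0.2$ on $(0.5,0.6)$, and $S^\pm(t)=t$ otherwise.
The half step then exchanges these two intervals with probability $1/2$.
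\end{remark}

\section{Exact sampling via approximate dynamics}\label{sec:leapfrog}

Numerical integrators do not preserve the target. The half step remains exact
if path length is measured by the weight of the states visited.

Write $z=(x,v)$, $Fz=(x,-v)$ and $w(z)=e^{-U(x)-|v|^2/2}$, with $U$ finite on
$\R^d$. Let $\Psi$ be a volume-preserving bijection with
$F\Psi F=\Psi^{-1}$, such as a leapfrog step, and put $z_i=\Psi^iz_0$. Fix a
measurable rule for admitting blocks of consecutive states. It must admit
single states and sub-blocks of admitted blocks, and be unaffected by
reversing a block and flipping its velocities. For instance, one may admit a
block if it has no pair $i<j$ with $(x_j-x_i)^Tv_i<0$ or $(x_j-x_i)^Tv_j<0$.
It is also permissible to check only pairs for which $j-i$ is a power of two,
and to cap the length. One update from the position $x$ is as follows.
\begin{enumerate}
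\item Draw $v\sim\mathcal N(0,I_d)$ and $\xi\sim\mathrm{Unif}(0,1)$, and put
$z_0=(x,v)$.
\item Integrate forward to find the largest $N$ for which $(z_0,\dots,z_N)$ is
admitted.
\item With $W_j=w(z_0)+\dots+w(z_j)$, return the position of $z_j$ for the
first $j$ such that $W_j>(\xi W_0+W_N)/2$.
\end{enumerate}

\begin{corollary}\label{cor:leapfrog}
If $N<\infty$ for almost every $z_0$, this update leaves $\pi\propto e^{-U}$
invariant.
\end{corollary}

\begin{proof}
Lay out consecutive cells of lengths $w(z_i)$, $i\in\mathbb Z$, on the real
line, and let $I$ be their union. Admit a subinterval of $I$ if the cells it
meets form an admitted block. For almost every $z_0$, Lemma~\ref{lem:orbit}
applies to the half step. Let $p_z(i,j)$ be the probability that $\Gamma$,
built from the orbit of $z$, sends a uniform point of cell $i$ to cell $j$.
The lemma gives $\sum_iw(\Psi^iz)p_z(i,0)=w(z)$. For $f\ge0$, volume
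preservation then gives
\[
 \int w(z)\sum_jp_z(0,j)f(\Psi^jz)\,dz
 =\int f(z)\sum_jw(\Psi^{-j}z)\,p_z(-j,0)\,dz=\int fw\,dz .
\]
The update above is the forward half of $p_z(0,\cdot)$. The substitution
$z\mapsto Fz$ shows that, when $f$ depends only on the position, the forward
and backward halves contribute equally.
\end{proof}

Only one integrator step is computed beyond the admitted block. There is no
accept--reject step, although the update returns $z_0$ if $(1-\xi)w(z_0)$
exceeds the total weight of the rest of the block.

\section{Mixing without a tuned path length}\label{sec:mixing}

\subsection{Background}

For a kernel $P$ that preserves $\pi$, let
$\mathcal E(f)=\frac12\E(f(x_1)-f(x_0))^2$ with $x_0\sim\pi$, and let
$\gap(P)=\inf_f\mathcal E(f)/\Var_\pi f$. For centered $f$ we have
$\|(f+Pf)/2\|^2\le\|f\|^2-\mathcal E(f)/2$. So the lazy chain $(I+P)/2$ halves
the $L^2(\pi)$ norm of every centered function in $O(1/\gap(P))$ steps,
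whether or not $P$ is reversible. We call the number of steps it needs for
this the relaxation time.

Throughout this section $\theta$ has density $2(1-\theta)$; the upper bounds
on relaxation times are not claimed for the deterministic half step. In
Examples~\ref{ex:bounce} and~\ref{ex:uturn} we replace $k$ at each update by
an independent $K$ with
\begin{equation}\label{eq:K}
 \Prob\{K\ge k\}=\frac1{k(1+\log k)^2},\qquad k\ge1 .
\end{equation}
Then $\E K\le2$. Spreading effort over all scales in this way is an idea
familiar from universal restart strategies \citep{lsz}.

\subsection{Comparison with a fixed path length}

\begin{theorem}\label{thm:compare}
For every trajectory, finite hereditary rule, $f\in L^2(\pi)$ and $s>0$,
\[
 \mathcal E(f)\ge\frac1{16}\,
 \E\big[(f(X_s)-f(X_0))^2;\ (-5s,6s)\text{ is admissible}\big].
\]
\end{theorem}

\begin{proof}
Put $\ell^\pm(t)=|S^\pm(t)-t|$. Apart from an atom at $t$ when one of these is
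zero, $\Gamma(t,du)$ has the density
\[
 G(t,u)=\frac{(S^+(t)-u)_+}{\ell^+(t)^2}\ \ (u>t),\qquad
 G(t,u)=\frac{(u-S^-(t))_+}{\ell^-(t)^2}\ \ (u<t),
\]
where $0/0=0$. There is no atom when $t$ lies in an admissible interval. By
Lemma~\ref{lem:orbit}, $\int G(t,u)\,dt=1$ for almost every $u$ that lies in
such an interval. By stationarity this holds almost surely for each fixed $u$,
in particular for $u=0$ and $u=s$.

Suppose $(-5s,6s)$ is admissible. For $t<0$, either $G(t,0)=G(t,s)=0$, or
$\ell^+(t)\ge\max(5s,|t|)$. Hence
\[
 \int_{-\infty}^0|G(t,0)-G(t,s)|\,dt
 \le\int_{-\infty}^0\frac{s\,dt}{\max(5s,|t|)^2}=\frac25 .
\]
The range $t>s$ also contributes at most $2/5$. For $0<t<s$ both values lie in
$[0,1/(5s)]$, which contributes at most $1/5$. So
$\int\min\{G(t,0),G(t,s)\}\,dt\ge1/2$, and therefore
\[
 \tfrac12(f(X_s)-f(X_0))^2
 \le2\sum_{u\in\{0,s\}}\int G(t,u)\,(f(X_t)-f(X_u))^2\,dt .
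\]
By stationarity and time symmetry, each of the two integrals has expectation
$2\mathcal E(f)$.
\end{proof}

\subsection{Results for two classes of targets}

The first result compares the new sampler with that of \cite{ms} in the same
unit of cost, a line search to the boundary.

\begin{corollary}\label{cor:cube}
Let $\pi$ be uniform on $[0,1]^d$, $d\ge4$. The sampler of \cite{ms} has
relaxation time at least $cd^2$, where $c>0$ is universal. The billiard
sampler of Example~\ref{ex:bounce}, with $K$ as in \eqref{eq:K}, uses at most
two line searches per update on average and satisfies
\[
 \gap(P)\ge\tfrac1{16}\Prob\{K>45d\}.
\]
Its relaxation time is thus $O(d\log^2d)$.
\end{corollary}

\begin{corollary}\label{cor:hmc}
Let $U$ be smooth with $0\preceq\nabla^2U\preceq LI_d$. Let $C_P$ be the
Poincar\'e constant of $\pi\propto e^{-U}$ and put $\kappa=LC_P$. The sampler
of Example~\ref{ex:uturn}, with the exact flow and $K$ as in \eqref{eq:K},
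runs for at most two U-turns per update on average and satisfies
\[
 \gap(P)\ge\tfrac1{192}\Prob\{K\ge8\sqrt\kappa\}
\]
in every dimension. This is of order
$1/\big(\sqrt\kappa\,(1+\log\kappa)^2\big)$.
\end{corollary}

Both are proved in Appendix~\ref{app:proofs}. Corollary~\ref{cor:hmc} counts
U-turns. It does not bound the integration time or the number of gradient
evaluations.

\section{Conclusion}

The half step of \cite{ms} is exact along any stationary, time-symmetric
trajectory and for any finite hereditary stopping rule, and it has an exact
version for the leapfrog integrator. Among continuous steps that depend only
on the path length, uniform distributions on intervals already decide which
are exact in this generality. They also show that a scale-free one-sided step
must give up at least half of its path on average, and must give up
reversibility if it is to move. We have not carried out a numerical comparison
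with the No-U-Turn sampler, and the mixing time of the leapfrog version is
left open.

\begin{appendices}
\section{Proofs}\label{app:proofs}

In this appendix $\pi$ also denotes the number $3.14\ldots$ inside
trigonometric expressions and lengths.

\medskip
\begin{proofof}{Corollary~\ref{cor:cube}}
Neither sampler depends on the speed, so take $V\sim\mathcal N(0,I_d)$.

\emph{The billiard sampler.} Extend $f$ by reflection to a function
$\tilde f$ on $\R^d/(2\mathbb Z)^d$. The billiard is the folded image of
$Y+tV$, with $Y$ uniform on this torus. Let $B=\{\sum_i|V_i|\le4d\}$, so that
$\Prob(B^c)\le1/5$ by Markov's inequality. On $B$, the number of reflections
during $(-5,6)$ is at most $\sum_i(11|V_i|+1)\le45d$. With $\hat f(n)$ the
Fourier coefficients of $\tilde f$,
\begin{align*}
 \E[(f(X_1)-f(X_0))^2;B]
 &=2\sum_{n\ne0}|\hat f(n)|^2\,\E[1-\cos(\pi n^TV);B]\\
 &\ge2\big(1-e^{-\pi^2/2}-\tfrac25\big)\Var f\ \ge\ \Var f .
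\end{align*}
Apply Theorem~\ref{thm:compare} with $s=1$ to each value of $K$ above $45d$.

\emph{The original sampler.} Call its kernel $P_0$, and let
$f(x)=\cos(\pi x^{(1)})$, a function of the first coordinate. Let $\sigma$ be
the first time at which one of the other coordinates of $x+tV$ leaves $[0,1]$,
and put $h=\sigma|V_1|$. If $x^{(1)}$ is farther than $h$ from $\{0,1\}$, it
moves by $\pm h/2$ according to the sign of $V_1$. Averaged over this sign,
the change in $f$ is $O(h^2)$. Otherwise $x^{(1)}$ moves by at most $h/2$
within a region where $|\nabla f|=O(h)$, so the change is again $O(h^2)$.

Since $|V_2|$ stochastically dominates $\mathrm{Unif}(0,1)$, for uniform $x$
we have
\[
 \Prob\{\sigma>t\}=\big(\E(1-t|V_2|)_+\big)^{d-1}
 \le\Big(\frac{1-e^{-t}}{t}\Big)^{d-1}\le(1+t/2)^{-(d-1)} .
\]
Hence $\E h^2=\E\sigma^2\le8/((d-2)(d-3))$, and $\|P_0f-f\|_1\le C/d^2$. As
$P_0$ contracts $L^1$ and $|f|\le1$, we get
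$\langle f,P_0^nf\rangle\ge\|f\|^2-Cn/d^2$, where $\|f\|^2=1/2$. The same
bound holds for the lazy chain.
\end{proofof}

\begin{lemma}\label{lem:uturn}
If $\nabla U$ is $L$-Lipschitz, every U-turn is longer than $\pi/\sqrt L$, and
the rules of Example~\ref{ex:uturn} are finite.
\end{lemma}

\begin{proof}
Fix $c$ and put $y(r)=X_{c+r}-X_{c-r}$. Then $[c-r,c+r]$ is a U-turn exactly
when $y(r)^Ty'(r)<0$. We have $y(0)=0$ and $|y''|\le L|y|$, so $y\equiv0$ if
$y'(0)=0$. Otherwise $q=|y|$ is positive for small $r>0$, and $q''\ge-Lq$
while it stays positive. On $[0,\pi/(2\sqrt L)]$ the function
$q'\sin(\sqrt Lr)-\sqrt L\,q\cos(\sqrt Lr)$ starts at zero and is
nondecreasing for as long as $q>0$. So $q'\ge0$, and $q$ stays positive, on
all of this interval. This proves the first claim.

By Poincar\'e recurrence, almost surely there are $b_n\to\infty$ with
$(X_{b_n},V_{b_n})\to(X_0,V_0)$. Suppose $[0,\infty)$ contains no U-turn. Then
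$|X_{b_n-r}-X_r|\le|X_{b_n}-X_0|$ for $0\le r\le b_n/2$. In the limit
$X_{-r}=X_r$ for all $r$, so $V_0=0$, which has probability zero. By
stationarity, almost surely every half-line $[n,\infty)$ contains a U-turn.
\end{proof}

\begin{proofof}{Corollary~\ref{cor:hmc}}
We use the test function from the space-time Poincar\'e method of \cite{lw}
and \cite{el}. Let $\mathcal L=\Delta-\nabla U^T\nabla$. The functions
$f=\mathcal Lg$, $g\in C_c^\infty(\R^d)$, are dense among the centered
functions of $L^2(\pi)$ \citep{cfm}, so it suffices to treat these. Bochner's
identity and convexity give $\|\nabla^2g\|\le\|f\|$, in the Hilbert--Schmidt
norm. The Poincar\'e inequality gives $\|\nabla g\|\le\sqrt{C_P}\|f\|$.

Put $\psi_t=V_t^T\nabla g(X_t)$. Its derivative is
$\eta_t=V_t^T\nabla^2g(X_t)V_t-\nabla U(X_t)^T\nabla g(X_t)$, which satisfies
\[
 \E[\eta_t\mid X_t]=f(X_t),\qquad
 \E\eta_t^2=\|f\|^2+2\|\nabla^2g\|^2\le3\|f\|^2 .
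\]
Let $T=2\sqrt{C_P}$ and $M^2=\sup_{s\le T}\E(f(X_s)-f(X_0))^2$. Since
$\E[f(X_0)\psi_0]=0$,
\begin{align*}
 T\|f\|^2=\int_0^T\E[f(X_s)\eta_s]\,ds
 &=\E[f(X_0)\psi_T]+\int_0^T\E[(f(X_s)-f(X_0))\eta_s]\,ds\\
 &\le\sqrt{C_P}\,\|f\|^2+\sqrt3\,TM\|f\| .
\end{align*}
Thus $\|f\|^2\le12M^2$. If $K\ge8\sqrt\kappa$, then $11T\le K\pi/\sqrt L$. By
Lemma~\ref{lem:uturn}, $(-5s,6s)$ is then admissible for every $s\le T$.
Theorem~\ref{thm:compare} gives
$\mathcal E(f)\ge\Prob\{K\ge8\sqrt\kappa\}M^2/16$, and the result follows.
\end{proofof}
\end{appendices}

\end{document}
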